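# Message Passing for Inventory Networks: One Policy with Optimality Gap Θ(1/R) at Every Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural network (GNN) policies control large inventory networks well in experiments, but it is not known how much they lose by acting on local information. We determine the worst-case loss up to constants. We consider lost-demand networks with a bounded number of echelons, of suppliers per location, and of lead-time periods. The number of locations and the number of stores per warehouse are unrestricted. For every $R$ we construct a *single* GNN with $R+O(1)$ message-passing rounds whose optimality gap is $O(1/R)$ per unit of demand on all of these networks. Demand is i.i.d. over time, arbitrarily correlated across stores, and of unknown distribution. The GNN reads $O(R^2)$ past demands at each store and is never retrained. Its width is exponential in $R\log R$ and independent of the size of the network. The rate is optimal: on a two-echelon network with independent demands, every $R$-round policy loses $\Omega(1/R)$, even if it is designed for that instance. We also show that local policies attain the same rate under nonstationary and serially dependent demand.

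## 1. Introduction

The state of an inventory network grows with its number of locations, and optimal policies are known only for special structures (Clark and Scarf 1960, de Kok et al. 2018). When unmet demand is lost, even a single store has no simple optimal policy (Zipkin 2008). Recent work therefore trains neural policies by differentiating through a simulator (Madeka et al. 2022, Helm et al. 2026).

**The Promise of Graph Neural Networks.** Alvo, Russo, Kanoria and Lee (2023) propose GNN policies that pass messages along the edges on which goods move. In their experiments, on networks of up to 56 locations, GNNs are competitive with centralized architectures and need far less data. Their theory covers two backlogged settings. A serial system with $K$ locations can be controlled optimally with $K-1$ rounds. A stylized system with one warehouse and $K$ stores can be controlled within a factor $1+O(1/\sqrt K)$ with one round. Both proofs write down a good policy in closed form. The authors leave transfer across networks to future work.

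**The Challenge of General Networks.** When stores have several suppliers, there is no closed form to imitate. Two problems arise.

- **Problem 1: Influence need not decay with distance.** A shortage at one store can make it optimal to shift stock along an arbitrarily long chain of warehouses. A fixed number of rounds might therefore become useless as the network grows.
- **Problem 2: Small errors accumulate.** Locations with different information make slightly inconsistent decisions. Stock cannot be thrown away, so a small persistent inconsistency can produce unbounded holding costs.

### 1.1. Our Approach

We separate a policy into a *plan*, which may violate inventory balance, and a feedback rule that executes it.

- **For Problem 1, we construct local plans whose imbalance is $O(1/R)$.** One construction runs a primal–dual method on decision rules, with one iteration per round. A second conditions a near-optimal policy on neighborhoods of growing radius and averages over the radius.
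- **For Problem 2, we add backpressure.** A location with more stock than planned accepts less and ships more. We prove that the resulting cost is linear in the plan's root-mean-square imbalance, uniformly in the horizon and the size of the network.

### 1.2. Main Findings

1. **One GNN is near-optimal on every network in the class** (Theorem 1). A gap of $\varepsilon$ per unit of demand needs $O(1/\varepsilon)$ rounds and $O(1/\varepsilon^2)$ periods of history. The same weights serve all topologies, costs and demand distributions. The benchmark is a central planner who knows the distribution and sees the whole state.
2. **Locality survives general demand dynamics** (Theorem 2). Under seasonality, autocorrelation and common shocks, information from within distance $O(1/\varepsilon)$ suffices.
3. **The rate $1/R$ cannot be improved** (Theorem 3). This holds with independent demands, unlimited messages and full knowledge of the instance.

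### 1.3. Summary of contributions

To our knowledge, these are the first guarantees for message-passing policies on general inventory networks that do not deteriorate with network size, and the first sharp trade-off between rounds and cost in this setting. The main technical contributions are the feedback bound in Proposition 2 and the radius-averaging estimate in Lemma 2. The results concern what a GNN can compute and learn from its inputs. They do not show that gradient training finds our weights.

### 1.4. Further related literature

**Inventory management.** Constant-factor guarantees are known for particular topologies, including serial and assembly systems (Levi et al. 2017) and one-warehouse systems with fixed costs (Hu 2026). Our data requirement has the same order in $\varepsilon$ as the classical bound for one newsvendor (Levi et al. 2007). Our lower bound uses the chain structure of Jordan and Graves (1995).

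**Locality in networked control.** Existing guarantees usually rest on exponential decay of influence. This comes from weak interactions or discounting (Gamarnik et al. 2014, Qu et al. 2022, Schmidt and Cui 2026), or from strong convexity with conditions on the graph (Rebeschini and Tatikonda 2019, Shin et al. 2023). Theorem 3 rules out an exponential rate here. Jackson and Lacker (2023) build distributed controls from conditional expectations in smooth convex problems. Kuhn et al. (2006) study the locality of static packing and covering programs.

**First-order methods on decision rules.** Cetin et al. (2025) and Zhang and Jaillet (2025) run stochastic gradient methods on all histories at once and evaluate only the histories they need. We borrow that idea. Their complexities are exponential in a polynomial of $1/\varepsilon$. They treat packing constraints, which can be restored by rejecting requests, or coupling through the objective. Inventory balance is an equality, and restoring it requires Proposition 2. Our iteration is a standard linearized augmented Lagrangian method (see Xu 2017). Li et al. (2024) unroll a related method into a GNN for deterministic linear programs. Backpressure goes back to Tassiulas and Ephremides (1992) and Awerbuch and Leighton (1993).

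## 2. A Framework for Local Control of Inventory Networks

### 2.1. Network and dynamics

We use the lost-demand model of Alvo et al. (2023). The network is a directed acyclic graph. Node $0$ is an unlimited supplier. The other nodes are *locations*, each reachable from $0$. Locations with no outgoing edge are *stores*, and the others are *distribution centers* (DCs). We write $\mathrm{in}(v)$ and $\mathrm{out}(v)$ for the edges entering and leaving $v$.

The system starts empty. In period $t\in\{1,\dots,T\}$, location $v$ has $I^v_t$ units on hand. The planner ships $a^e_t\ge0$ along each edge $e$, and the shipment arrives $L_e$ periods later. Store $k$ then faces demand $\xi^k_t$. End-of-period stock and lost sales are

$$s^j_t=I^j_t-\sum_{e\in\mathrm{out}(j)}a^e_t\ \ \text{at a DC},\qquad s^k_t=(I^k_t-\xi^k_t)^+,\quad \ell^k_t=(\xi^k_t-I^k_t)^+\ \ \text{at a store}.$$

Feasibility means $s^j_t\ge0$. Inventory evolves as $I^v_{t+1}=s^v_t+\sum_{e\in\mathrm{in}(v)}a^e_{t+1-L_e}$, with $a^e_t=0$ for $t\le 0$.

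Store $k$ has exogenous forecasting information $F^k_t$, and $F^k_{t+1}$ determines $F^k_t$ and $\xi^k_t$. Let $\mathcal F_t$ be generated by all the $F^k_t$. A *policy* $\pi$ is a feasible shipment process adapted to $(\mathcal F_t)$. Its cost is

$$J(\pi)=\frac1T\,\mathbb E\sum_{t=1}^T\Big[\sum_e\lambda^ea^e_t+\sum_vh^vs^v_t+\sum_kp^k\ell^k_t\Big],\qquad J^*=\inf_\pi J(\pi).\tag{1}$$

### 2.2. Structural assumptions

**Assumption 1.** Directed paths have at most $D$ edges, each location has at most $\Delta$ suppliers, and $L_e\in\{1,\dots,L\}$. All unit costs lie in $[0,1]$. For each edge $(j,k)$ with $j\neq0$, we have $h^j\le h^k$.

**Assumption 2.** There are known scales $d_k>0$ such that $0\le\xi^k_t\le d_k$ and $\mathbb E[\xi^k_t\mid\mathcal F_t]\ge d_k/\kappa$.

The scales may differ arbitrarily across stores. Let $d=\sum_kd_k$, which is within a factor $\kappa$ of expected total demand per period. Throughout, **$C$ denotes a constant that depends only on $(D,\Delta,L,\kappa)$** and may change from line to line.

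### 2.3. GNN policies and their radius

An *$R$-round GNN policy* has the form of Algorithm 1 in Alvo et al. (2023). In each period, locations and edges embed their features as vectors. In each of $R$ rounds:

1. Every location updates its vector using the sum of the vectors on its incoming edges and the sum on its outgoing edges.
2. Every edge updates its vector using those of its endpoints.

A readout then gives each edge's shipment, scaled down if the supplier lacks stock. All maps are shared across the graph, and node $0$ has a fixed vector. Their architecture divides each sum by the square root of the degree. A constant coordinate reveals the degree, so this normalization can be undone.

We measure distance in the undirected graph with node $0$ removed. A policy has *radius $R$* if each $a^{(j,k)}_t$ depends only on the present and past local states of locations within distance $R$ of $j$ or $k$. A local state consists of on-hand stock, outstanding orders and forecasting information. The rule may depend on $t$ and on the entire instance. Every $R$-round GNN policy has radius $R$.

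## 3. Local Feedback Executes Any Nearly Balanced Plan

Define $u_k=d_k$ at stores and $u_j=\sum_{(j,k)\in\mathrm{out}(j)}u_k$ at DCs. For $e=(j,k)$, put $u_e=u_k$.

A *plan* $P$ specifies shipments $x^e_t$, end-of-period stocks $\sigma^v_t$ and lost sales $\rho^k_t$ for $1-L\le t\le T$, subject to

$$0\le x^e_t\le u_e,\qquad 0\le\sigma^v_t\le3L\Delta\,u_v,\qquad 0\le\rho^k_t\le u_k.\tag{2}$$

We require $x_t$ to be $\mathcal F_t$-measurable and $(\sigma_t,\rho_t)$ to be $\mathcal F_{t+1}$-measurable. Entries with $t\le0$ are $\mathcal F_1$-measurable, and $\rho=0$ at DCs. The plan's cost $c(P)$ is the average in (1) with $(x,\sigma,\rho)$ in place of $(a,s,\ell)$.

Define the planned on-hand stock, the requested outflow and the imbalance by

$$b^v_t=\sigma^v_{t-1}+\sum_{e\in\mathrm{in}(v)}x^e_{t-L_e},\qquad o^v_t=\begin{cases}\xi^v_t&\text{at a store},\\ \sum_{e\in\mathrm{out}(v)}x^e_t&\text{at a DC},\end{cases}\qquad z^v_t=b^v_t-o^v_t+\rho^v_t-\sigma^v_t .$$

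We measure overall imbalance by

$$\operatorname{imb}(P)=\Big(\frac1{Td}\,\mathbb E\sum_{t=1}^T\sum_v\frac{(z^v_t)^2}{u_v}\Big)^{1/2}.$$

The bounds (2) cost almost nothing.

**Proposition 1.** *Under Assumptions 1 and 2, there is a plan that vanishes for $t\le0$, has $z\equiv0$, and satisfies $c(P)\le J^*+Cd/T$.*

**The feedback rule.** Let $B=24DL^2\Delta$. Split on-hand stock into *regular stock* $g$ and *surplus* $X$, and define the *pressure* $\theta$:

$$g^v_t=\min(I^v_t,b^v_t),\qquad X^v_t=I^v_t-g^v_t,\qquad\theta^v_t=\frac{X^v_t}{Bu_v},\qquad\theta^0_t=0.$$

On $e=(j,k)$, the policy $\pi_P$ ships

$$a^e_t=\big(y^e_t+u_e(\theta^j_t-\theta^k_t)\big)^+,\qquad y^e_t=x^e_t\min\{1,\,g^j_t/o^j_t\}.\tag{3}$$

Here $y^e_t=x^e_t$ if $j=0$, and $y^e_t=0$ if $o^j_t=0$. Regular stock is thus rationed in proportion to the plan, and surplus moves toward lower pressure. A DC ships at most $g^j_t+u_j\theta^j_t\le I^j_t$, so $\pi_P$ is feasible.

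**Proposition 2.** *Under Assumptions 1 and 2, every plan satisfies*

$$J(\pi_P)\le c(P)+Cd\big(\operatorname{imb}(P)+T^{-1/2}\big).$$

The imbalance may be biased and arbitrarily persistent. Goods sold at a store have traveled from node $0$, where pressure is zero. Sustained pressure at the store therefore forces a pressure difference across some edge that carries flow, and (3) then reduces that flow.

## 4. One GNN Controls Networks of Every Size

In this section the demand vectors $(\xi_t)_{t\in\mathbb Z}$ are i.i.d., with an arbitrary joint law across stores, and $F^k_t$ is the demand history of store $k$.

### 4.1. Main result

Let $M=(L+1)R^2+LR$. Each store's features include $M$ of its own past demands. These are its $LR$ most recent demands and a fixed *archive* of the $(L+1)R^2$ periods before period $1-LR$. The remaining features are node type, on-hand stock, unit costs, lead times and $d_k$.

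**Theorem 1.** *Fix $D,\Delta,L$ and an integer $R\ge1$. There is a stationary GNN policy $\pi_R$, with $R+D$ rounds and vectors of dimension $O(M^{LR+1})$, whose maps depend only on $(D,\Delta,L,R)$ and which has the following property. For every instance satisfying Assumptions 1 and 2 with i.i.d. demand vectors, and every $T\ge R^2$,*

$$J(\pi_R)\le J^*+\frac{Cd}{R}.$$

*The expectation in $J(\pi_R)$ includes the archive.*

The guarantee is multiplicative whenever $J^*\ge\gamma d$ for a constant $\gamma>0$. This holds if procurement and underage costs are bounded below, because each unit of demand is either bought or lost. It also holds if stores' holding and underage costs are bounded below and $\min_y\mathbb E|\xi^k_t-y|$ is at least a constant fraction of $d_k$. Taking $R=\lceil C/(\gamma\varepsilon)\rceil$ gives the following.

**Corollary 1.** *Fix $D,\Delta,L,\kappa,\gamma$ and $\varepsilon\in(0,1/2)$. One GNN is $(1+\varepsilon)$-optimal on all such instances with $J^*\ge\gamma d$. It uses $O(1/\varepsilon)$ rounds, $O(1/\varepsilon^2)$ periods of history, and $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ arithmetic operations per edge per period.*

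### 4.2. The policy

For a function $f$ of the demand sequence, let $\tau^tf$ be $f$ evaluated on the shifted sequence $(\xi_{s+t})_{s\in\mathbb Z}$. A *template* is a collection of functions $P=(x^e,\sigma^v,\rho^k)$ obeying (2), where $x$ depends on $(\xi_s)_{s<0}$ and $(\sigma,\rho)$ depend on $(\xi_s)_{s\le0}$. It defines the plan $(\tau^tP)_t$. The imbalance of this plan at time $t$ is $\tau^tz(P)$, where

$$z^v(P)=\tau^{-1}\sigma^v+\sum_{e\in\mathrm{in}(v)}\tau^{-L_e}x^e-\sum_{e\in\mathrm{out}(v)}x^e-\xi^v_0+\rho^v-\sigma^v\tag{4}$$

and $\xi^v_0=0$ at DCs.

Divide the archive into $R$ batches, each with $R$ segments of $L+1$ periods indexed $0,\dots,L$. Given a batch, let $\widehat{\mathbb E}_if$ be the function obtained by replacing the arguments $\xi_i,\dots,\xi_L$ of $f$ with the corresponding entries of a segment, and averaging over the $R$ segments. Let "clip" denote truncation to the intervals in (2).

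> **Algorithm 1 (forward pass).** Set $\eta=1/(18\Delta)$, $P=0$ and $\mu=0$. For each of the $R$ batches in turn:
>
> 1. Set $q^v=(\mu^v+z^v(P))/u_v$ at each location, and $q^0=0$.
> 2. For all edges $e=(j,k)$, locations $v$ and stores $k$, update
> $$\begin{aligned}x^e&\leftarrow\operatorname{clip}\big(x^e-\eta u_e\,\widehat{\mathbb E}_0[\lambda^e+\tau^{L_e}q^k-q^j]\big),\\ \sigma^v&\leftarrow\operatorname{clip}\big(\sigma^v-\eta u_v\,\widehat{\mathbb E}_1[h^v+\tau q^v-q^v]\big),\\ \rho^k&\leftarrow\operatorname{clip}\big(\rho^k-\eta u_k(p^k+q^k)\big).\end{aligned}$$
> 3. Set $\mu\leftarrow\mu+z(P)$, using the updated $P$.
>
> Let $\bar P$ be the average of the $R$ updated templates. Ship according to $\pi_{\bar P}$.

The algorithm is stated for functions, but the GNN needs their values only on sequences assembled from the $M$ stored periods. No location estimates a correlation. All stores substitute the same calendar periods, and this reproduces the joint law of demand.

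## 5. How Far Must Messages Travel?

### 5.1. Achievability under general demand dynamics

**Assumption 3.** $F^k_{t+1}=\varphi^k_t(F^k_t,\omega_t)$ for measurable maps $\varphi^k_t$, where the shocks $\omega_1,\dots,\omega_T$ are independent of each other and of $\mathcal F_1$.

Each shock is shared by the whole network. It may have any dimension and need not be observed. The assumption allows seasonality, dependence on a store's entire past, advance demand signals, and any economy-wide state that all stores observe. It excludes cases where a store's demand can be predicted only from another store's private information.

**Theorem 2.** *Under Assumptions 1–3, for every integer $R\ge1$ and every $T\ge R^2$, some policy of radius $2R+1$ satisfies $J(\pi)\le J^*+Cd/R$.*

Each location forecasts what a near-optimal central planner would do, using information within distance $r$, and averages these forecasts over $r=1,\dots,2R$. Two neighbors may disagree substantially at any one radius. Their disagreements are martingale increments, however, so the sum over all radii stays bounded in mean square.

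### 5.2. Converse bound

**Theorem 3.** *For every integer $R\ge0$ there is an instance with $D=\Delta=\kappa=2$ and $L=1$, and with demands independent across stores and i.i.d. over time, on which every policy of radius $R$ satisfies*

$$J(\pi)\ge J^*+\frac{d}{51(R+3)}$$

*for all $T\ge C_0(R+1)$. A variant has $J^*\ge c_0d$ and $J(\pi)\ge\big(1+\frac{c_0}{R+1}\big)J^*$. Here $C_0$ and $c_0$ are positive absolute constants.*

The worst-case gap of $R$ rounds is therefore $\Theta(1/R)$ for all fixed $D,\Delta,\kappa\ge2$ and $L\ge1$. Tailoring the policy to the instance improves the worst case by at most a constant factor.

## 6. Conclusion

### 6.1. Discussion of main assumptions

**Model.** We treat lost demand, bounded demands and finite linear costs. Backlogging, fixed costs and locations that cannot hold stock are not covered. Monotone holding costs are used only in Proposition 1.

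**Constants and width.** The constants are not optimized and grow quickly with $(D,\Delta,L,\kappa)$. The maps in Theorem 1 are explicit arithmetic circuits, but their width is far larger than that of GNNs used in practice.

**Demand dynamics.** Theorem 1 requires i.i.d. demand vectors. Theorem 2 does not, but its policy depends on the instance and its messages are unrestricted.

### 6.2. Summary and Outlook

The number of rounds, the width and the length of history needed for near-optimal control are all independent of the number of locations. The required number of rounds is $\Theta(1/\varepsilon)$. It remains open whether polynomial width suffices, whether the same rate holds under backlogging, and when gradient training finds such policies.

## Outline of the appendix

Appendices A and B prove Propositions 1 and 2. Appendices C, D and E prove Theorems 1, 2 and 3. All constructions commute with a change in the unit of inventory, so **we take $d=1$ in Appendices A–D**. Sums over $t$ run over $1,\dots,T$ unless stated otherwise. An edge $e$ has endpoints $(j,k)$.

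## A. Bounded plans are nearly optimal

### A.1. Preliminaries

The scale $u_v$ is the sum of $d_k$ over all directed paths from $v$ to a store $k$. At most $\Delta^i$ paths of length $i$ end at a given store. Hence

$$\sum_vu_v+\sum_eu_e\le C,\qquad\sum_{e\in\mathrm{out}(v)}u_e\le u_v,\qquad\sum_{e\in\mathrm{in}(v)}u_e\le\Delta u_v.\tag{5}$$

**Lemma 1.** *Suppose each shipment to $v$ is at most $\alpha$, and nothing is shipped to $v$ in periods with $I^v_t\ge\beta$, where $\beta>0$. Then $I^v_t\le\beta+L\Delta\alpha$ for all $t\le T+1$.*

*Proof.* Let $t_0\le t$ be the last period with $I^v_{t_0}<\beta$. It exists because $I^v_1=0$. All arrivals in $(t_0,t]$ were shipped in $(t_0-L,t_0]$. ∎

### A.2. Proof of Proposition 1

Let the *height* of $v$ be the length of the longest path from $v$ to a store, and put $T_v=T-L\cdot\mathrm{height}(v)$. The *truncated cost* of a policy omits holding costs at $v$ after period $T_v$.

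Start from a policy with cost at most $J^*+1/T$. We process the locations one at a time, in order of increasing height, and postpone their incoming shipments. When $v$ is processed, its demand or total outgoing shipment will already be at most $u_v$ per period.

For $e\in\mathrm{in}(v)$, let $W^e_t$ be the quantity currently postponed, with $W^e_t=0$ for $t\le0$. Using hats for the modified system, set

$$\hat a^e_t=\min\{u_v,\,W^e_{t-1}+a^e_t\}\cdot\mathbf 1\{\hat I^v_t<(L+1)u_v\},\qquad W^e_t=W^e_{t-1}+a^e_t-\hat a^e_t .$$

Postponed units stay at the supplier. All other shipments remain the same random variables.

*The outflow of $v$ is unaffected.* Suppose this holds before period $t$. Then $\hat I^v_t=I^v_t-\sum_eW^e_{t-L_e}$. If the sum is zero, the claim holds in period $t$. Otherwise, for some $e$, either $\hat a^e_{t-L_e}=u_v$ or $\hat I^v_{t-L_e}\ge(L+1)u_v$. In both cases $I^v_t\ge\hat I^v_t\ge u_v$. So the outgoing shipments of $v$ remain feasible if it is a DC, and its sales remain the same if it is a store.

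*The truncated cost does not increase.* Total shipments on each edge do not increase. With $h^0=0$, an edge $e=(j,v)$ changes truncated holding costs by

$$h^j\sum_{t\le T_j}W^e_t-h^v\sum_{t\le T_v-L_e}W^e_t .$$

This is at most zero, because $h^j\le h^v$ and $T_j\le T_v-L$.

After this step, shipments to $v$ are at most $u_v$. Lemma 1 gives $\hat I^v_t\le(L+1+L\Delta)u_v\le3L\Delta u_v$. Later steps do not alter these quantities.

When all locations have been processed, $(a,s,\ell)$ satisfies (2) and has zero imbalance. By (5), restoring the omitted holding costs adds at most $C/T$ to the average cost. ∎

## B. Proof of Proposition 2

### B.1. Proof overview

We first bound the pressures. An energy inequality then bounds the total activity of the feedback rule in terms of imbalance and pressure. A Poincaré-type inequality bounds pressure in terms of that activity. Combining them bounds both by the imbalance, and we finish by comparing costs. We omit the location index when it is clear.

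### B.2. Pressures are bounded

Let the *depth* of $v$ be the length of the longest path from $0$ to $v$. We show by induction that $\theta^v_t\le2\,\mathrm{depth}(v)$.

Put $\beta=2(\mathrm{depth}(v)-1)$, which bounds the pressure of every supplier of $v$. By (3), each shipment to $v$ is at most $(1+\beta)u_v\le2Du_v$, and it is zero when $\theta^v_t\ge\beta+1$. Since $b^v_t\le4L\Delta u_v$, Lemma 1 gives

$$I^v_t\le\big(B(\beta+1)+4L\Delta+2DL\Delta\big)u_v\le B(\beta+2)u_v .$$

This proves the claim. In particular, $0\le\theta\le2D$. We set $\theta_t=\theta_{T+1}$ for $t>T+1$.

### B.3. Dynamics of the surplus

Define the *correction*

$$n^e_t=a^e_t-y^e_t=\max\{-y^e_t,\ u_e(\theta^j_t-\theta^k_t)\},$$

and set $n^e_t=y^e_t=0$ for $t\le0$. Checking the two cases of the maximum, and using $y^e_t\le u_e$, gives $|n^e_t|\le2Du_e$ and

$$n^e_t(\theta^j_t-\theta^k_t)\ge\frac{(n^e_t)^2}{u_e},\qquad\theta^j_t-\theta^k_t\le\frac{|n^e_t|}{u_e},\qquad y^e_t(\theta^k_t-\theta^j_t)^+\le2D|n^e_t|.\tag{6}$$

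At each location, define:

- $r_t=(g_t-o_t)^+$, the regular stock left over;
- $m_t=\min\{X_t,(o_t-g_t)^+\}$ at a store, which is the surplus sold, and $m_t=0$ at a DC;
- $N_t=\sum_{\mathrm{in}}n^e_{t+1-L_e}-\sum_{\mathrm{out}}n^e_t$, the net correction;
- $w_t=r_t+\sum_{\mathrm{in}}y^e_{t+1-L_e}-g_{t+1}$, the net amount reclassified from regular stock to surplus.

At a DC, $\sum_{\mathrm{out}}y^e_t=\min(g_t,o_t)$. Hence, at every location,

$$s_t=r_t+X_t-m_t-\sum_{\mathrm{out}}n^e_t,\qquad X_{t+1}=X_t-m_t+N_t+w_t.\tag{7}$$

We also have

$$r_t\le(b_t-o_t)^+=(z_t+\sigma_t-\rho_t)^+\le\sigma_t+|z_t|.\tag{8}$$

If $\theta_{t+1}>0$, then $g_{t+1}=b_{t+1}$, so (8) and $y\le x$ imply $w_t\le|z_t|$. Writing $w^-=\max(-w,0)$, we obtain

$$w_t\theta_{t+1}\le(|z_t|-w_t^-)\,\theta_{t+1}.\tag{9}$$

Define

$$Z=\sum_{v,t}\frac{z_t^2}{u_v},\qquad S=1+\sum_{v,t}u_v\theta_t^2,\qquad Q=Q_1+Q_2+Q_3,$$

$$Q_1=\sum_{e,t}\frac{(n^e_t)^2}{u_e},\qquad Q_2=\sum_{v,t}u_v(\theta_{t+1}-\theta_t)^2,\qquad Q_3=\sum_{v,t}\big(m_t\theta_t+w^-_t\theta_{t+1}\big).$$

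Since pressures are bounded, $\sum_{v,t}u_v\theta_{t+i}^2\le CS$ for $0\le i\le L$.

### B.4. The energy inequality

Let $\Phi(X)=X^2/(2Bu_v)$. Since $0\le m_t\le X_t$, equation (7) gives

$$\Phi(X_t-m_t)-\Phi(X_t)\le-\tfrac12m_t\theta_t,$$

$$\Phi(X_{t+1})-\Phi(X_t-m_t)=\theta_{t+1}(N_t+w_t)-\frac{(N_t+w_t)^2}{2Bu_v},$$

$$Bu_v(\theta_{t+1}-\theta_t)^2=\frac{(N_t+w_t-m_t)^2}{Bu_v}\le\frac{2(N_t+w_t)^2}{Bu_v}+2m_t\theta_t .$$

Add the first two relations and one eighth of the third, and apply (9):

$$\Phi(X_{t+1})-\Phi(X_t)+\tfrac B8u_v(\theta_{t+1}-\theta_t)^2+\tfrac14m_t\theta_t+w_t^-\theta_{t+1}\le(|z_t|+N_t)\theta_{t+1}.\tag{10}$$

We sum over $v$ and $t$. Corrections that arrive after period $T+1$ contribute at most $C$, so

$$\begin{aligned}\sum_{v,t}N_t\theta_{t+1}&\le C+\sum_{e,t}n^e_t\big(\theta^k_{t+L_e}-\theta^j_{t+1}\big)\\&\le C-Q_1+\sum_{e,t}|n^e_t|\big(|\theta^k_{t+L_e}-\theta^k_t|+|\theta^j_{t+1}-\theta^j_t|\big)\\&\le C-Q_1+(L\sqrt\Delta+1)\sqrt{Q_1Q_2}\\&\le C-\tfrac12Q_1+2L^2\Delta\,Q_2 .\end{aligned}$$

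The second line uses (6). The third uses Cauchy–Schwarz and (5). Since $B/8\ge3L^2\Delta$ and $X_1=0$, the sum of (10) yields

$$Q\le C\big(1+\sqrt{ZS}\big).\tag{11}$$

### B.5. The Poincaré-type inequality

By the definitions of $r_t$ and $w_t$,

$$\min(g_t,o_t)=g_t-g_{t+1}+\sum_{\mathrm{in}}y^e_{t+1-L_e}-w_t .$$

Multiply by $\theta_{t+1}^2$ and sum over $v$ and $t$. At DCs the left side is $\sum_{\mathrm{out}}y^e_t$, which we move to the right. Summing by parts with $g_1=0$, and adding nonnegative boundary terms to the right, gives

$$\sum_{\text{stores},\,t}\min(g_t,\xi_t)\theta_{t+1}^2\le\sum_{v,t}g_t(\theta_{t+1}^2-\theta_t^2)+\sum_{e,t}y^e_t\big((\theta^k_{t+L_e})^2-(\theta^j_{t+1})^2\big)+2DQ_3.\tag{12}$$

For $1\le i\le L$, Cauchy–Schwarz gives $\sum_{v,t}u_v|\theta_{t+i}^2-\theta_t^2|\le C\sqrt{Q_2S}$. We have $g_t\le Cu_v$ and $y^e_t\le u_e$. By (5), we may therefore replace every pressure in (12) by its value at time $t$, with total error at most $C\sqrt{Q_2S}$.

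After this replacement, the first sum on the right vanishes. By (6), each term of the second satisfies

$$y^e_t\big((\theta^k_t)^2-(\theta^j_t)^2\big)\le2\theta^k_t\,y^e_t(\theta^k_t-\theta^j_t)^+\le4D\,\theta^k_t|n^e_t| .$$

These terms add up to at most $C\sqrt{Q_1S}$.

For the remaining demand at a store, we claim that $(\xi_t-g_t)^+\theta_t\le2Dm_t$. If $m_t=(\xi_t-g_t)^+$, this follows from $\theta_t\le2D$. Otherwise $m_t=X_t=Bu_v\theta_t\ge\xi_t\theta_t$. Thus $\sum(\xi_t-g_t)^+\theta_t^2\le2DQ_3$, and

$$\sum_{\text{stores},\,t}\xi_t\theta_t^2\le C\big(\sqrt{QS}+Q\big).$$

Each $\theta_t$ is $\mathcal F_t$-measurable. Assumption 2 now gives

$$\mathbb E\sum_{\text{stores},\,t}u_k\theta_t^2\le C\,\mathbb E\big[\sqrt{QS}+Q\big].\tag{13}$$

At a DC $j$, the identity $u_j=\sum_{\mathrm{out}}u_e$ and the middle inequality in (6) give

$$u_j(\theta^j_t)^2\le2\sum_{e=(j,k)}\Big(u_k(\theta^k_t)^2+\frac{(n^e_t)^2}{u_e}\Big).$$

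Each location $k$ appears in at most $\Delta$ of these sums. Induction over the at most $D$ heights therefore extends (13) to all locations:

$$\mathbb ES\le C\big(1+\sqrt{\mathbb EQ\;\mathbb ES}+\mathbb EQ\big).$$

All these expectations are finite, so $\mathbb ES\le C(1+\mathbb EQ)$. By (11), $\mathbb EQ\le C(1+\sqrt{\mathbb EZ\;\mathbb ES})$. Together these imply

$$\mathbb ES+\mathbb EQ\le C(1+\mathbb EZ).\tag{14}$$

### B.6. Comparing costs

By (7) and (8), shipments and stocks satisfy

$$a^e_t\le x^e_t+|n^e_t|,\qquad s_t\le\sigma_t+|z_t|+Bu_v\theta_t+\sum_{\mathrm{out}}|n^e_t|.\tag{15}$$

For lost sales, let $f_t=b_t-g_t=(b_t-I_t)^+$ and $U_t=(o_t-g_t)^+$. Then $\sigma_t-r_t=f_t+\rho_t-z_t-U_t$. By (8), this quantity is at least $-|z_t|$, so

$$(\sigma_t-r_t)^+\le f_t+\rho_t+2|z_t|-U_t .$$

By (7), $I_{t+1}\ge r_t+\sum_{\mathrm{in}}y^e_{t+1-L_e}+N_t$. It follows that

$$f_{t+1}+U_t\le f_t+\rho_t+2|z_t|+|N_t|+\sum_{\mathrm{in}}\big(x^e_{t+1-L_e}-y^e_{t+1-L_e}\big).$$

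Put $H^e=\sum_t(x^e_t-y^e_t)\ge0$ and $\Gamma^v=Cu_v+\sum_t(2|z^v_t|+|N^v_t|)$. The term $Cu_v$ covers $f_1$ and the planned shipments with $t\le0$. Summing over $t$ gives

$$\sum_tU^v_t\le\sum_t\rho^v_t+\Gamma^v+\sum_{e\in\mathrm{in}(v)}H^e.\tag{16}$$

At a DC, $\rho=0$ and the left side equals $\sum_{\mathrm{out}}H^e$. Also, $H^e=0$ on edges leaving node $0$. When we sum (16) over DCs, the edges between DCs cancel. The total of $H^e$ over edges into stores is therefore at most $\sum_{\text{DCs}}\Gamma^j$.

At stores, $\ell_t\le U_t$ and $p^k\le1$. Applying (16) there gives

$$\sum_{k,t}p^k\ell^k_t\le\sum_{k,t}p^k\rho^k_t+\sum_v\Gamma^v .$$

Combine this with (15), and then use Cauchy–Schwarz, (5) and (14):

$$T\big(J(\pi_P)-c(P)\big)\le C+C\,\mathbb E\Big[\sum_{v,t}(|z_t|+u_v\theta_t)+\sum_{e,t}|n^e_t|\Big]\le C\sqrt{T(1+\mathbb EZ)} .$$

Since $\mathbb EZ=T\operatorname{imb}(P)^2$, the proposition follows. ∎

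## C. Proof of Theorem 1

### C.1. The optimization problem

Templates form a closed convex subset of the Hilbert space of square-integrable collections with the same measurability requirements. We use the norms

$$\|P\|^2=\mathbb E\Big[\sum_e\frac{(x^e)^2}{u_e}+\sum_v\frac{(\sigma^v)^2+(\rho^v)^2}{u_v}\Big],\qquad\|z\|^2=\mathbb E\sum_v\frac{(z^v)^2}{u_v}.$$

These expectations are over the argument of the functions, which is a demand sequence independent of the archive.

The cost $c(P)$ is linear, and $\operatorname{imb}(P)=\|z(P)\|$. Write (4) as $z(P)=AP-\xi_0$. Shifts preserve norms, so (5) and Cauchy–Schwarz give

$$\|AP\|\le2\|\sigma\|+\|\rho\|+(\sqrt\Delta+1)\|x\| .$$

Hence $\|A\|^2\le9\Delta=1/(2\eta)$. Every template satisfies $\|P\|+\|z(P)\|\le C$.

**A comparison template.** Let $P_t$ denote the time-$t$ entries of the plan in Proposition 1, and set $P^\circ=\frac1T\sum_t\tau^{-t}P_t$. This is a template. That plan is balanced and vanishes for $t\le0$, so only terminal terms survive in (4):

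$$z^v(P^\circ)=\frac1T\Big(\tau^{-T-1}\sigma^v_T+\sum_{e\in\mathrm{in}(v)}\ \sum_{T-L_e<t\le T}\tau^{-t-L_e}x^e_t\Big).$$

Writing $z^\circ=z(P^\circ)$, we have

$$c(P^\circ)\le J^*+C/T,\qquad\|z^\circ\|\le C/T.\tag{17}$$

Every template satisfies $J^*\le J(\pi_P)$. Proposition 2, (17) and $T\ge R^2$ therefore give

$$c(P)-c(P^\circ)\ge-C\|z(P)\|-C/R.\tag{18}$$

This inequality will keep the multipliers $\mu$ bounded.

### C.2. Convergence of Algorithm 1

Consider one iteration from $(P,\mu)$ to $(P',\mu')$. Write $z=z(P)$, $z'=z(P')$ and $\nu=\mu+z$, so that $q^v=\nu^v/u_v$. By shift invariance, for every $\tilde P=(\tilde x,\tilde\sigma,\tilde\rho)$,

$$c(\tilde P)+\langle\nu,A\tilde P\rangle=\mathbb E\Big[\sum_e\tilde x^e(\lambda^e+\tau^{L_e}q^k-q^j)+\sum_v\tilde\sigma^v(h^v+\tau q^v-q^v)+\sum_k\tilde\rho^k(p^k+q^k)\Big].$$

Each coordinate of the gradient of this linear functional is the relevant scale $u$ times the conditional expectation of its coefficient, given the demands on which that coordinate may depend. Algorithm 1 replaces the conditional expectation by an average of $R$ independent samples. Given the earlier batches, the gradient error $\zeta$ therefore has mean zero and

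$$\mathbb E\|\zeta\|^2\le\frac CR(1+\|\nu\|^2)\le\frac CR(1+\|\mu\|^2).\tag{19}$$

This bound adds the variances of the coordinates and uses (5). It requires no independence across stores.

Clipping is the projection onto the set of templates. Its optimality condition, tested at $P^\circ$, reads

$$c(P')-c(P^\circ)+\langle\nu,z'-z^\circ\rangle+\langle\zeta,P'-P^\circ\rangle\le\frac{\|P-P^\circ\|^2-\|P'-P^\circ\|^2-\|P'-P\|^2}{2\eta}.$$

We bound three of its terms. First, since $\mu'=\mu+z'$ and $\|A\|^2\le1/(2\eta)$,

$$\langle\nu,z'\rangle=\tfrac12\big(\|\mu'\|^2-\|\mu\|^2+\|z\|^2-\|z'-z\|^2\big)\ge\tfrac12\big(\|\mu'\|^2-\|\mu\|^2\big)-\frac{\|P'-P\|^2}{4\eta}.$$

Second,

$$\langle\zeta,P'-P^\circ\rangle\ge\langle\zeta,P-P^\circ\rangle-\eta\|\zeta\|^2-\frac{\|P'-P\|^2}{4\eta},$$

and the first term on the right has mean zero. Third, (17) gives $|\langle\nu,z^\circ\rangle|\le C(1+\|\mu\|^2)/R$.

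Let $\bar P_n$ be the average of the first $n$ updated templates. Let $\mu_n$ be the multiplier after $n$ iterations, and put $G_n=\mathbb E\|\mu_n\|^2$. Summing over iterations and using (19) gives, for $n\le R$,

$$n\,\mathbb E\big[c(\bar P_n)-c(P^\circ)\big]+\tfrac12G_n\le C+\frac CR\sum_{i<n}G_i.\tag{20}$$

Because $z(\cdot)$ is affine, $\mu_n=n\,z(\bar P_n)$. By (18), the first term of (20) is at least $-C\sqrt{G_n}-C$. Hence $G_n\le C+\frac CR\sum_{i<n}G_i$, and induction gives $G_n\le C(1+C/R)^n$. This is bounded by a constant for $n\le R$.

Taking $n=R$ in (20), and using (17), we conclude that

$$\mathbb E\,c(\bar P)\le J^*+C/R,\qquad\mathbb E\|z(\bar P)\|\le C/R.\tag{21}$$

By induction, after iteration $n$ the template depends only on $\xi_s$ with $s\ge-(n-1)L$. Its imbalance and $\mu_n$ depend only on $\xi_s$ with $s\ge-nL$. Given the archive, the plan defined by $\bar P$ thus uses only demands from period $1-LR$ onward, and these are independent of the archive. Apply Proposition 2 conditionally on the archive. Averaging and using (21) gives $J(\pi_R)\le J^*+C/R$.

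### C.3. Representation as a GNN policy

Every iterate depends only on $(\xi_{-LR},\dots,\xi_0)$. A *word* assigns one of the $M$ stored periods to each of these $LR+1$ arguments. We represent a function by its table of values on all $M^{LR+1}$ words.

Each operation in Algorithm 1 can be performed on these tables.

- Store $k$ fills in the table of $\xi^k_0$ from its own features.
- A backward shift of a template by at most $L$ reads its table at a shifted word. The missing oldest arguments can be filled arbitrarily, since templates do not depend on arguments before $-(R-1)L$.
- A forward shift followed by $\widehat{\mathbb E}_i$ averages the entries at $R$ other words, formed by inserting archived periods. The same holds for $\widehat{\mathbb E}_i$ without a shift.
- All other operations act entry by entry.

These rearrangements depend only on the iteration number and the lead time. Each vector holds a constant number of tables, the local features and a round counter.

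In the first $D-1$ rounds, edges copy $u_k$ from their receivers and DCs add these values. This computes all the scales.

Each of the next $R$ rounds performs one iteration. Edges hold the tables of $x^e$ and $\tau^{-L_e}x^e$. From its two incident sums, a location computes $z^v(P)$, completes step 3 of the previous iteration if there is one, forms $q^v$, and updates $\sigma^v$ and $\rho^v$. Each edge then updates $x^e$ from the tables $q^j$ and $q^k$. Locations and edges also keep running averages.

In the last round, locations evaluate the averaged plan at the word of actual recent demands. They obtain $b_t$, $g_t$ and $\theta_t$, and DCs also obtain $o_t$. None of these depends on the unobserved current demand. Each edge then outputs (3). The output is feasible, so the final scaling leaves it unchanged.

The total is $R+D$ rounds, and every map depends only on $(D,\Delta,L,R)$. Each round takes $O(RM^{LR+1})$ operations per edge, which also gives the count in Corollary 1. ∎

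## D. Proof of Theorem 2

Let $\mathcal G_{v,r}$ be generated by the variables $F^k_{T+1}$ of all stores $k$ within distance $r$ of $v$. Define

$$\Pi_vf=\frac1{2R}\sum_{r=1}^{2R}\mathbb E[f\mid\mathcal G_{v,r}].$$

**Lemma 2.** *If $j$ and $k$ are adjacent locations, then $\|\Pi_jf-\Pi_kf\|_2\le\|f\|_2/R$ for every square-integrable $f$.*

*Proof.* Adjacency gives $\mathcal G_{j,1}\subseteq\mathcal G_{k,2}\subseteq\mathcal G_{j,3}\subseteq\cdots$. Let $(V_r)$ be the martingale of conditional expectations of $f$ along this chain. Define $(V'_r)$ in the same way with $j$ and $k$ exchanged. Then

$$2R(\Pi_jf-\Pi_kf)=\sum_{i=1}^R(V'_{2i}-V'_{2i-1})-\sum_{i=1}^R(V_{2i}-V_{2i-1}).$$

Martingale increments are orthogonal, so each sum has norm at most $\|f\|_2$. ∎

Although $\mathcal G_{v,r}$ contains future information, $\Pi_v$ does not anticipate. Let $f$ be $\mathcal F_t$-measurable, and let $Y_t$ collect the $F^k_t$ of the stores within distance $r$ of $v$. By Assumption 3,

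$$\sigma(Y_t)\subseteq\mathcal G_{v,r}\subseteq\sigma(Y_t,\omega_t,\dots,\omega_T).$$

These shocks are independent of $\mathcal F_t$, so $\mathbb E[f\mid\mathcal G_{v,r}]=\mathbb E[f\mid Y_t]$.

Let $(x,\sigma,\rho)$ be the plan in Proposition 1. Define

$$\hat x^{(j,k)}_t=\Pi_kx^{(j,k)}_t,\qquad\hat\sigma^v_t=\Pi_v\sigma^v_t,\qquad\hat\rho^k_t=\Pi_k\rho^k_t .$$

Conditional expectations preserve bounds and means, so $\hat P$ is a plan with the same cost.

Apply $\Pi_v$ to the balance equation $z^v_t=0$. Since $\Pi_k\xi^k_t=\xi^k_t$, the new imbalance is

$$\hat z^v_t=\sum_{(v,k)\in\mathrm{out}(v)}(\Pi_v-\Pi_k)\,x^{(v,k)}_t .$$

Lemma 2 and (5) give $\|\hat z^v_t\|_2\le u_v/R$, so $\operatorname{imb}(\hat P)\le C/R$. By Proposition 2, $J(\pi_{\hat P})\le J^*+C/R$.

Finally, rule (3) on $(j,k)$ uses $I^j_t$, $I^k_t$, and plan entries at $j$, at $k$ and on their incident edges. On an edge leaving node $0$, it uses only quantities at $k$. All of these depend only on local states within distance $2R+1$. ∎

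## E. Proof of Theorem 3

### E.1. Problem instantiation

Let $K=R+2$, and place locations at positions $0,1,\dots,2K$ on a line. Odd positions are warehouses. Each buys from the outside supplier and supplies its two neighbors. Even positions are stores.

The two *end stores* have independent Bernoulli$(1/2)$ demands and underage cost $17$. The $K-1$ *inner stores* have demand $1$ in every period and underage cost $1$. All lead times and holding costs equal $1$, and edge costs are zero. Thus $d=K+1=R+3$. We divide all costs by $17$ at the end.

### E.2. A centralized policy

Keep each end store's on-hand stock plus its current order equal to $2$. The store then orders its previous demand, loses no sales, and has expected holding cost $1$ per period. Each warehouse starts every period with one unit and reorders whatever it ships.

- If exactly one end store orders, all warehouses ship toward that end. Every inner store receives one unit, at no cost.
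- If both order, the leftmost warehouse ships left and the others ship right. One inner store loses one sale.
- If neither orders, the rightmost warehouse holds its unit and the others ship right.

This regime can be reached at total cost $O(K)$. Hence

$$J^*\le\tfrac52+O(K/T).\tag{22}$$

### E.3. Local policies cannot pool the two ends

Let $e^*$ join positions $K$ and $K+1$. Both its endpoints are at distance greater than $R$ from both end stores. Fix a policy of radius $R$, and consider either side of $e^*$. Let $\mathcal W$ be the warehouses and $\mathcal K$ the inner stores on that side. Symbols without superscripts refer to its end store. Put $Y_t=I_t+a_t$ and

$$\beta_t=\sum_{j\in\mathcal W}s^j_t+\sum_{k\in\mathcal K}(I^k_{t+1}-1).$$

The cost of $\mathcal W$ in period $t$ plus the cost of $\mathcal K$ in period $t+1$ is at least $|\beta_t|$. Shipments from $\mathcal W$ to $\mathcal K$ cancel, so

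$$\beta_t=\sum_{j\in\mathcal W}I^j_t+\sum_{k\in\mathcal K}(s^k_t-1)\pm a^{e^*}_t-a_t .$$

Up to time $t$, the demand $\xi_{t-1}$ has affected no local state except that of its own store. Therefore no term above except $a_t$ depends on it. Moreover, $a_t=Y_t-Y_{t-1}+\xi_{t-1}-\ell_{t-1}$, and $Y_{t-1}$ does not depend on $\xi_{t-1}$. Thus

$$\beta_t+(Y_t-2)-\ell_{t-1}=\alpha_t-\xi_{t-1}$$

for some $\alpha_t$ independent of $\xi_{t-1}$. Since $\xi_{t-1}$ is a fair coin,

$$\mathbb E\big[|\beta_t|+|Y_t-2|+\ell_{t-1}\big]\ge\tfrac12.\tag{23}$$

At the end store, $s_{t+1}=Y_t-\xi_t-\xi_{t+1}+\ell_t+\ell_{t+1}\ge0$. Both demands are independent of $Y_t$, and both equal $1$ with probability $1/4$. Hence

$$\mathbb E[Y_t-2]\le\mathbb Es_{t+1}-1,\qquad\mathbb E(2-Y_t)^+\le4\,\mathbb E[\ell_t+\ell_{t+1}].$$

Substituting $|Y_t-2|=(Y_t-2)+2(2-Y_t)^+$ into (23) gives

$$\mathbb E\big[|\beta_t|+s_{t+1}+\ell_{t-1}+8\ell_t+8\ell_{t+1}\big]\ge\tfrac32 .$$

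Sum over $t=2,\dots,T-1$. Each lost sale at the end store receives weight at most $17$, so this side has expected total cost at least $\frac32(T-2)$. Adding the two sides gives $J(\pi)\ge3-6/T$.

By (22), $J(\pi)-J^*\ge1/3$ once $T\ge C_0(R+1)$. After dividing costs by $17$, the gap is at least $1/51=d/(51(R+3))$.

For the variant, add $R+3$ stores that buy directly from the outside supplier. Give them independent Bernoulli$(1/2)$ demands and, before rescaling, unit holding and underage costs. Each costs at least $1/2$ per period under every policy. They do not interact with the line, so the additive gap of $1/51$ persists. Now $J^*$ and $d$ are both of order $R+1$, which gives the multiplicative bound. ∎
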